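# The Exact Price of a Statistical Guarantee in Discriminative Feature Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Shen, Chen, Li and Pan explain a black-box model by training a localizer that perturbs each instance within an $\ell_1$ budget $\tau$ and maximizes a generalized partial $R^2$. Their theory compares the fitted localizer with the best member of a class of small Rademacher complexity. We determine how much such a class can guarantee. Consider $p$ uniform binary features, squared loss, noise variance $\sigma^2$, and well-specified bounded Lipschitz models of variance at least one. Let $\sqrt p\log p\le\tau=o(p\log\log p/\log p)$ and $\log n=(s+o(1))(p/\tau)\log\tau$. Among classes that are chosen before the model and have uniformly vanishing complexity at sample size $n$, the best worst-case $R^2$ tends to $\Phi/(\sigma^2+\Phi)$. Here $\Phi=1-e^{-4s}$ for masks and $\Phi=2(1-e^{-2s})$ for general localizers. The worst case occurs for a model on which deleting one feature per instance gives $R^2\to1$. In particular, for every localization network of polynomial size with bounded weights, there is a model whose effective budget is at most $1$, while the network misses every fixed target $R^2$ at all budgets up to $p/\log p$. This last conclusion also holds for cross-entropy.

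## 1. Introduction

Explaining a predictor one instance at a time is expensive. A common remedy is to train a second network that reads an instance and returns its important features (Dabkowski and Gal, 2017; Chen et al., 2018). Dai et al. (2023) gave this approach a statistical formulation. Their localizer disrupts the input so as to increase the risk of a given model $d$. Importance is measured by a generalized partial $R^2$, and a localizer is *effective* if it reaches a target $R^2$ with the least $\ell_1$ budget.

### 1.1. Motivation: the localizer class in the oracle property

Theorem 4.1 of Dai et al. (2023) bounds the regret in $R^2$ by $O_p(\max(\kappa_n,n^{-1/2}))$, where $\kappa_n$ is the Rademacher complexity associated with the candidate class $\mathcal H$. Under a further smoothness assumption, their Theorem 4.2 shows that the fitted budget approaches the effective budget.

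Both benchmarks are defined inside $\mathcal H$. A user would like a stronger statement, namely that the localized features form a nearly smallest explanation of the model among all localizers. Enlarging $\mathcal H$ moves the benchmark in that direction, but it also increases $\kappa_n$. We ask how far $\mathcal H$ can be enlarged while $\kappa_n$ still vanishes.

A complicated model is not automatically a counterexample, because a localizer need not approximate the model. A completely random function, for instance, is disrupted by deleting any feature. A hard model must be stable under uninformed perturbations, and no localizer with a short description may be able to find its unstable directions.

### 1.2. Prior work and our contributions

The closest work we know is that of Głuch and Urbanke (2021). Their adversary queries a classifier and then commits to a perturbation map. They reduce query lower bounds to the probability that one fixed map succeeds against a random classifier, and we use the same counting scheme. For their two synthetic tasks, the resulting bounds are linear in the training size or in the dimension.

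The situation is different when the model can be queried after the instance is seen. In a product space, Etesami, Mahloujifar and Mahmoody (2020) reach any set of constant measure with $O(\sqrt p)$ changes in polynomial time. They also prove exponential lower bounds for certain restricted query algorithms. Other limits on explanation concern feature attributions (Bilodeau et al., 2024), auditing (Bhattacharjee and von Luxburg, 2024) and the description length of surrogate models (Rao, 2025). To our knowledge, the trade-off among the size, the budget and the attained risk of a trained localizer has not been determined.

Our constructions borrow several known ideas. The hard model starts from a Gaussian homogeneous polynomial, the pure spin-glass Hamiltonian. Approximating a smoothed function by a low-degree polynomial is standard in learning theory (Linial, Mansour and Nisan, 1993; Klivans, O'Donnell and Servedio, 2004). Short-range couplings of product measures go back to Marton (1986, 1996). Hiding the coordinates on which several nearby points disagree appears in Bar-Joseph and Ben-Or (1998).

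In the setting of Section 2, we make three contributions.

- Theorem 4.1 limits the $R^2$ that any class of small Rademacher complexity can guarantee. It covers soft masks and signed perturbations, and its hard model has a one-feature explanation.
- Theorem 4.2 constructs classes that attain this limit, including its constants, for all budgets $\sqrt p\log p\le\tau=o(p\log\log p/\log p)$.
- Corollary 5.2 shows that, for networks of polynomial size with bounded weights, the effective budget within the class can exceed the unrestricted one by a factor $p/\log p$.

## 2. Generalized partial $R^2$ of a localizer class

### 2.1. Setting

Let $X$ be uniform on $\Omega=\{0,1\}^p$, write $|x|$ for the number of ones in $x$, and put $B=\log p$. Let $\mathcal D$ be the set of models $d:\mathbb R^p\to[-B,B]$ that are $p^4$-Lipschitz for the $\ell_1$ norm and satisfy $\operatorname{Var}d(X)\ge1$. The outcome is
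$$Y=d(X)+\sigma\xi,$$
where $\sigma>0$ is fixed and $\xi$ is an independent uniform sign. The loss is squared error.

A *localizer* is a map $\delta:\Omega\to[-1,1]^p$, and its budget is $J(\delta)=\max_x\|\delta(x)\|_1$. It is a *mask* if $\delta(x)=x\odot\pi(x)$ with $\pi(x)\in[0,1]^p$, and a *binary mask* if $\pi(x)\in\{0,1\}^p$. The general framework of Dai et al. allows all localizers, while their auto-encoder produces masks.

In this setting the generalized partial $R^2$ is
$$
R^2(d,\delta)=1-\frac{\mathbb E(Y-d(X))^2}{\mathbb E(Y-d(X-\delta(X)))^2}
=\frac{\Delta(d,\delta)}{\sigma^2+\Delta(d,\delta)},
$$
where
$$\Delta(d,\delta)=\mathbb E\big(d(X)-d(X-\delta(X))\big)^2.$$

### 2.2. Guaranteed $R^2$

For an i.i.d. sample $(X_i,Y_i)_{i\le n}$ and independent uniform signs $\eta_i$, define
$$
\kappa_n(\mathcal H,d)=\mathbb E\sup_{\delta\in\mathcal H}\frac1n\sum_{i=1}^n\eta_i\big(Y_i-d(X_i-\delta(X_i))\big)^2,
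\qquad
\bar\kappa_n(\mathcal H)=\sup_{d\in\mathcal D}\kappa_n(\mathcal H,d).
$$
All classes are nonempty. Limits are taken as $p\to\infty$, with $n$, $\tau$, $\mathcal H$ and $d$ depending on $p$.

**Definition 2.1 (Guaranteed $R^2$).** The guaranteed $R^2$ of a class is
$$\underline R^2(\mathcal H)=\inf_{d\in\mathcal D}\,\sup_{\delta\in\mathcal H}R^2(d,\delta).$$
A sequence of classes is *$(n,\tau)$-admissible* if every member has $J(\delta)\le\tau$ and $\bar\kappa_n(\mathcal H)\to0$.

The class plays the role of an architecture: it is fixed first, and its member is then selected with full knowledge of $d$. This order matters, since a one-element class tailored to $d$ has complexity zero.

The following lemma reduces any class of small complexity to a finite one.

**Lemma 2.2 (Covering).** For all sufficiently large $p$, every $n$ and every class $\mathcal H$, there is $\mathcal F\subset\mathcal H$ with $\log|\mathcal F|\le p^2n$ such that each $\delta\in\mathcal H$ has a $\delta'\in\mathcal F$ with
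$$
\mathbb P\big(\|\delta(X)-\delta'(X)\|_1>1/p\big)\le\frac{200\,(\bar\kappa_n(\mathcal H)+1/p)}{B^2}.
$$

## 3. Methods

Both constructions use polynomials of degree $k$ proportional to $p/\tau$. There are about $\exp(k\log\tau)$ monomials of this degree, which accounts for the scale $(p/\tau)\log\tau$.

### 3.1. A model that small localizers cannot exploit

Let $\chi_T(x)=\prod_{i\in T}(2x_i-1)$ and $D=\binom pk$. For $a\in\mathbb R^D$, define
$$
h_a(x)=D^{-1/2}\sum_{|T|=k}a_T\chi_T(x),
\qquad
\lambda(x)=\exp\Big\{-\frac{2k}{p}\Big(\frac p2-|x|\Big)_+\Big\}.\tag{1}
$$
The hard model is a small modification of $\lambda h_G$, where $G$ is a standard Gaussian vector. The factor $\lambda$ is close to one on typical inputs. On a masked input, it shrinks the prediction by the amount that is optimal after random deletion.

The main difficulty is that a localizer can send its outputs to an exponentially small part of the cube, where the monomials are far from orthogonal. We therefore expand the perturbed value around the *unperturbed* input, in powers of the number of changed coordinates in each monomial. Terms of order above roughly $\log p/\log\log p$ are negligible for all perturbations at once. The remaining terms are dominated by functions of the unperturbed input, for which orthogonality is available.

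### 3.2. A universal localizer class

Random perturbation damps the high-degree part of a model. The low-degree part has a short description, and the next lemma allows it to be neutralized at a cost of $o(\tau)$.

**Lemma 3.1 (Short-range decorrelation).** Let $\nu$ be a product measure on $\Omega$ and let $f:\Omega\to[-B,B]$. There is a pair $(U,V)$, with both marginals equal to $\nu$, such that
$$\mathbb P\big(\|U-V\|_1>2\sqrt{p\log p}\big)\le2/p$$
and, for every $g:\Omega\to\mathbb R$,
$$
\big(\operatorname{Var}\mathbb E[g(V)\mid U]\big)^{1/2}\le\|g-f\|_{L^2(\nu)}+2B/p.
$$

Fix $\varepsilon\in(0,1)$ and put $\tau_0=(1-\varepsilon)\tau$. Each $f$ defines two randomized maps $X\mapsto Z$. Every draw below uses fresh randomness.

*Mask version.*

1. Delete each one of $X$ independently with probability $2\tau_0/p$. Call the result $V_1$ and its law $\nu$.
2. Using the coupling of Lemma 3.1, draw $U$ given $V=V_1$. Then draw $V_2,\dots,V_m$ independently from the law of $V$ given $U$, where $m=\lceil1/\varepsilon\rceil$.
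3. Let $Z$ be the coordinatewise minimum of $V_1,\dots,V_m$.

*General version.*

1. Flip each coordinate of $X$ independently with probability $\tau_0/(2p)$. The result $V_1$ has the uniform law $\nu$.
2. Draw $U$ and $V_2$ as above.
3. Obtain $Z$ by flipping each coordinate of $V_2$ independently with probability $\tau_0/(2p)$.

In both versions, the localizer returns $X-Z$ if $\|X-Z\|_1\le\tau$, and returns zero otherwise. The class is obtained by letting $f$ range over a net of clipped low-degree polynomials and by fixing the randomness.

## 4. Theoretical guarantee and its limit

Put $\Lambda=(p/\tau)\log\tau$, and define
$$
\Phi_{\rm mask}(s)=1-e^{-4s},\qquad\Phi_{\rm all}(s)=2(1-e^{-2s}).
$$

**Assumption A (Scaling).** The budget satisfies $\sqrt p\log p\le\tau=o(p\log\log p/\log p)$, and $(\log n)/\Lambda\to s\in[0,\infty)$.

The lower restriction on $\tau$ is necessary up to its logarithm. For large $p$, the linear model $2(2\sum_iz_i-p)/\sqrt p$, clipped to $[-B,B]$, lies in $\mathcal D$. It has $\Delta\le16\tau^2/p$ for every localizer of budget $\tau$.

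**Theorem 4.1 (Limit of a guaranteed localizer).** Suppose Assumption A holds and every member of $\mathcal H$ has $J(\delta)\le\tau$. Let $\Phi=\Phi_{\rm mask}$ if $\mathcal H$ consists of masks, and $\Phi=\Phi_{\rm all}$ otherwise. Then there are models $d\in\mathcal D$ such that
$$
\sup_{\delta\in\mathcal H}\Delta(d,\delta)\le\Phi(s)+800\,\bar\kappa_n(\mathcal H)+o(1).
$$
For the same models, a binary mask $\delta^*$ with $J(\delta^*)\le1$ satisfies $R^2(d,\delta^*)\to1$.

**Theorem 4.2 (Attainability).** Under Assumption A, there are $(n,\tau)$-admissible finite classes $\mathcal H$ of binary masks with
$$
\inf_{d\in\mathcal D}\max_{\delta\in\mathcal H}\Delta(d,\delta)\ge\Phi_{\rm mask}(s)-o(1).
$$
The same holds for general localizers with $\Phi_{\rm all}$. In either case, a maximizer $\widehat\delta$ of the empirical loss on $n$ observations satisfies
$$
\sup_{d\in\mathcal D}\mathbb E\Big[\max_{\delta\in\mathcal H}\Delta(d,\delta)-\Delta(d,\widehat\delta)\Big]\to0.
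$$

Together, the theorems show that the largest limiting value of $\underline R^2(\mathcal H)$ over admissible sequences is exactly
$$
\frac{1-e^{-4s}}{\sigma^2+1-e^{-4s}}\quad\text{for masks},
\qquad
\frac{2(1-e^{-2s})}{\sigma^2+2(1-e^{-2s})}\quad\text{for general localizers}.
$$

This can be read as a sample-size threshold. Fix a target $0<r^2<1/(1+\sigma^2)$ and put
$$
s_r=-\frac14\log\Big(1-\frac{\sigma^2r^2}{1-r^2}\Big).
$$
For large $p$, admissible mask classes can guarantee the target if $s>s_r$, and cannot if $s<s_r$. Halving the budget therefore roughly squares the sample size needed for the guarantee.

## 5. Convolutional auto-encoder localizers

The limit can also be stated through the number of parameters, without reference to $\bar\kappa_n$.

Call $\mathcal H=\{\delta_\theta:\theta\in\Theta\}$ a *$q$-parameter class* if $\Theta\subset[-M,M]^q$ and
$$
\max_x\|\delta_\theta(x)-\delta_{\theta'}(x)\|_1\le M\|\theta-\theta'\|_\infty,
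\qquad\text{where }1\le M\le\exp(p^{O(1)}).
$$
This includes ReLU convolutional auto-encoders with either softmax output layer of Dai et al., provided that the depth and the logarithms of the widths and of the weight bound are polynomial in $p$. The budget in the output layer may be counted as one more parameter.

**Corollary 5.1 (Network size).** Suppose Assumption A holds with $q$ in place of $n$, and let $\mathcal H$ be a $q$-parameter class with $J\le\tau$. Then the conclusions of Theorem 4.1 hold without the term $800\,\bar\kappa_n(\mathcal H)$.

**Corollary 5.2 (No unrestricted oracle property).** Let $\mathcal H$ be a $q$-parameter class with $q\le p^{O(1)}$, and fix $r^2\in(0,1)$. For all large $p$, there is $d\in\mathcal D$ such that:

1. some binary mask with $J\le1$ has $R^2\ge r^2$;
2. no $\delta\in\mathcal H$ with $J(\delta)\le p/\log p$ has $R^2\ge r^2$.

The same holds for binary classification under cross-entropy, with $d(X)$ equal to the true conditional log-odds.

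## 6. Discussion

The oracle property of Dai et al. holds relative to the candidate class, and Theorems 4.1 and 4.2 give the exact worst-case cost of that restriction in our setting. The cost is an approximation error, so a better optimizer or a better choice of $\tau$ does not reduce it. Avoiding it requires either assumptions on the model or a class that depends on the model, such as localizers that call $d$ when they are applied. For our hard models, $p$ such calls find a one-feature explanation on most instances.

These are asymptotic worst-case statements, and they do not assert that networks trained on images or electrocardiograms are hard instances. The attaining classes are not claimed to be auto-encoders or to be efficiently computable. The exact curve remains open for cross-entropy, for other feature distributions, and for budgets of order $p\log\log p/\log p$ and above.

## Appendix A. Technical proofs

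Besides the Chernoff and Hoeffding inequalities, we use four standard facts. The first two can be found in Boucheron, Lugosi and Massart (2013).

**(F1)** If $N$ is $L$-Lipschitz for the Euclidean norm and $G$ is standard Gaussian, then $\mathbb P(N(G)>\mathbb EN(G)+y)\le e^{-y^2/(2L^2)}$.

**(F2)** Let $\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_i\eta_ig(X_i)$, and let $\mathbb E_n$ denote the sample mean. The expected suprema over $\mathcal G$ of $(\mathbb E-\mathbb E_n)g$ and of $(\mathbb E_n-\mathbb E)g$ are each at most $2\mathfrak R(\mathcal G)$. Also $\mathfrak R(\{|g|:g\in\mathcal G\})\le\mathfrak R(\mathcal G)$. If $\mathcal G$ is finite and bounded by $b$, then $\mathfrak R(\mathcal G)\le b\sqrt{2\log|\mathcal G|/n}$.

**(F3)** (Marton, 1996.) If $\nu$ is a product measure on $\Omega$ and the sets $E,E'$ are at Hamming distance at least $r$, then $\nu(E)\nu(E')\le e^{-r^2/p}$.

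**(F4)** (Strassen, 1965.) Let $E^r$ denote the closed $r$-neighborhood of $E$. If probability measures $\mu,\nu$ on $\Omega$ satisfy $\mu(E)\le\nu(E^r)+\gamma$ for all $E$, then they have a coupling whose distance exceeds $r$ with probability at most $\gamma$.

The restrictions on $\tau$ in Assumption A imply
$$
\frac{\log^2p}{\log\log p}=o(\Lambda),\qquad\Lambda\le\sqrt p.\tag{2}
$$

### A.1. The hard model for a finite family

**Proposition A.1.** Let $\tau$ be as in Assumption A. Let $\mathcal F$ be a family of localizers with $J\le\tau$ and $\log|\mathcal F|\le\exp\{(s+o(1))\Lambda\}$. There are $2B$-Lipschitz models $d\in\mathcal D$ with $\mathbb Ed(X)^2\le2$ such that:

1. $\Delta(d,\delta)\le\Phi_{\rm all}(s)+o(1)$ uniformly over $\mathcal F$;
2. $\Delta(d,\delta)\le\Phi_{\rm mask}(s)+o(1)$ uniformly over the masks in $\mathcal F$;
3. some binary mask $\delta^*$ with $J(\delta^*)\le1$ has $\mathbb P(d(X-\delta^*(X))=B)\to1$.

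**Proof.** Fix $t>s$ and $\varepsilon\in(0,1/4)$. It suffices to prove the result with $(1+\varepsilon)^2\Phi(t)$ in place of $\Phi(s)$, because we may then let $t\downarrow s$ and $\varepsilon\downarrow0$ sufficiently slowly. Set
$$
k=\lceil tp/\tau\rceil,\qquad\tau_1=\tau+\tau^{2/3},\qquad u=k\tau_1/p,\qquad\ell=\Big\lceil\frac{3\log p}{\log\log p}\Big\rceil.
$$
Then $k\to\infty$, $k=o(\sqrt p)$ and $u\to t$. Moreover, using (2),
$$
\log D\ge k\log(p/k)=(t+o(1))\Lambda,\qquad\ell\log(2p)=o(\Lambda).\tag{3}
$$

*Step 1: reduction to bit flips.* Given $f:\Omega\to[-B,B]$, define its extension $d(z)$ as follows. Clip each $z_i$ to $[0,1]$, and take the expectation of $f$ at independent Bernoulli variables with these means. Then $d=f$ on $\Omega$, $|d|\le B$, and $d$ is $2B$-Lipschitz for $\ell_1$.

Given $\delta$ and $x$, let $z$ be the clipped version of $x-\delta(x)$. Form a random set $S$ by including each $i$ independently with probability $|x_i-z_i|$. Writing $x\oplus S$ for $x$ with the coordinates in $S$ flipped, we have
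$$d(x-\delta(x))=\mathbb Ef(x\oplus S),\qquad\mathbb E|S|\le\tau.$$
By Chernoff's inequality, $\mathbb P(|S|>\tau_1)\le e^{-\tau^{1/3}/3}$.

Take $x=X$, replace $S$ by the empty set when $|S|>\tau_1$, and call the result $S_\delta$. Put $Z_\delta=X\oplus S_\delta$. Jensen's inequality gives, uniformly in $f$ and $\delta$,
$$
\Delta(d,\delta)\le\mathbb E\big(f(X)-f(Z_\delta)\big)^2+o(1).\tag{4}
$$
If $\delta$ is a mask, then $|Z_\delta|=|X|-|S_\delta|$. Below, $\|\cdot\|_{L^2}$ refers to the randomness of $(X,S_\delta)$ only.

*Step 2: the high-order terms.* For an integer $c\ge0$, Taylor's formula for $(1-y)^c$ at $y=2$ gives
$$
(-1)^c=\sum_{i<\ell}\binom ci(-2)^i+r(c),\qquad|r(c)|\le2^\ell\binom c\ell.
$$
The bound holds because $|1-y|\le1$ on $[0,2]$. Since $\chi_T(x\oplus S)=(-1)^{|T\cap S|}\chi_T(x)$, we can write $h_a(x\oplus S)=h_a^-(x,S)+h_a^+(x,S)$, where
$$
h_a^-(x,S)=\sum_{I\subset S,\ |I|<\ell}(-2)^{|I|}h_{a,I}(x),
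\qquad
h_{a,I}=D^{-1/2}\sum_{|T|=k,\ T\supset I}a_T\chi_T,
$$
$$
h_a^+(x,S)=D^{-1/2}\sum_{|T|=k}a_T\chi_T(x)\,r(|T\cap S|).
$$

Fix $S$ with $|S|\le\tau_1$. Let $T$ be a uniformly random $k$-set and put $c=|T\cap S|$. With $(k)_i$ denoting a falling factorial,
$$
\mathbb E\binom ci=\binom{|S|}i\frac{(k)_i}{(p)_i}\le\frac{u^i}{i!}.\tag{5}
$$
Counting pairs of $\ell$-subsets according to their union shows that $\binom c\ell^2\le\sum_{i\ge\ell}3^i\binom ci$. Hence $h_G^+(x,S)$ is a centered Gaussian variable with variance
$$
\mathbb E\,r(c)^2\le4^\ell\sum_{i\ge\ell}\frac{(3u)^i}{i!}\le\frac{(12u)^\ell e^{3u}}{\ell!}=p^{-3+o(1)}.\tag{6}
$$
There are at most $4^p$ pairs $(x,S)$. A union bound shows that, with probability tending to one,
$$
\max_{x,\ |S|\le\tau_1}|h_G^+(x,S)|\le p^{-1/2}.\tag{7}
$$

*Step 3: the low-order terms.* For every $S$,
$$
|h_a^-(x,S)|\le2^\ell\sum_{I\subset\{1,\dots,p\},\ |I|<\ell}|h_{a,I}(x)|.
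$$
The right side does not involve $S$. It has at most $p^\ell$ terms, and orthonormality gives $\|h_{a,I}(X)\|_{L^2}\le\|a\|_2/\sqrt D$ for each of them. Thus, however $S_\delta$ depends on $X$, the seminorm
$$
N_\delta(a)=\big\|\lambda(X)h_a(X)-\lambda(Z_\delta)h_a^-(X,S_\delta)\big\|_{L^2}
$$
is $L$-Lipschitz with $L=2(2p)^\ell/\sqrt D$.

By (2) and (3), $1/(2p^2L^2)\ge\exp\{(t+o(1))\Lambda\}$. This tends to infinity and is of larger order than $\log|\mathcal F|$. By (F1) and a union bound, with probability tending to one,
$$
N_\delta(G)\le\mathbb EN_\delta(G)+1/p\quad\text{for all }\delta\in\mathcal F.\tag{8}
$$

Let $K(|S|)=\mathbb E_T(-1)^{|T\cap S|}$, which is the covariance of $h_G(x)$ and $h_G(x\oplus S)$. Define
$$
\begin{aligned}
\Gamma_\delta&=\mathbb E_G\big\|(\lambda h_G)(X)-(\lambda h_G)(Z_\delta)\big\|_{L^2}^2\\
&=\mathbb E\big[\lambda(X)^2-2\lambda(X)\lambda(Z_\delta)K(|S_\delta|)+\lambda(Z_\delta)^2\big].
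\end{aligned}
$$
Minkowski's inequality and (6) give $\mathbb EN_\delta(G)\le\Gamma_\delta^{1/2}+o(1)$. Combining this with (7) and (8), with probability tending to one we have
$$
\big\|(\lambda h_G)(X)-(\lambda h_G)(Z_\delta)\big\|_{L^2}\le\Gamma_\delta^{1/2}+o(1)
\quad\text{uniformly over }\mathcal F.\tag{9}
$$

*Step 4: evaluation of $\Gamma_\delta$.* By (5),
$$K(j)=\sum_i(-2)^i\binom ji\frac{(k)_i}{(p)_i}.$$
For $j\le\tau_1$, the $i$th term is at most $(2u)^i/i!$ in absolute value. For fixed $i$, it differs from $(-2kj/p)^i/i!$ by $o(1)$ uniformly in $j\le\tau_1$, because $k\to\infty$ and $k/p\to0$. Therefore
$$K(j)=e^{-2kj/p}+o(1)\quad\text{uniformly in }j\le\tau_1.$$

Put
$$
b=e^{-2k|S_\delta|/p},\qquad\beta=e^{-2k(|X|-|Z_\delta|)_+/p}.
$$
Both $|\lambda(X)-1|$ and $|\lambda(Z_\delta)-\beta|$ are at most $(2k/p)\big||X|-p/2\big|$, whose mean is at most $k/\sqrt p\to0$. Hence, uniformly in $\delta$,
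$$
\Gamma_\delta=\mathbb E\big[1-b^2+(\beta-b)^2\big]+o(1).
$$
We always have $e^{-2u}\le b\le\beta\le1$, so the integrand is at most $2(1-b)$. For a mask, $\beta=b$. It follows that
$$
\Gamma_\delta\le\Phi_{\rm all}(t)+o(1)\ \text{ in general},\qquad
\Gamma_\delta\le\Phi_{\rm mask}(t)+o(1)\ \text{ for masks}.\tag{10}
$$

*Step 5: clipping.* Let $f_0$ be $(1+\varepsilon)\lambda h_G$ clipped to $[-B,B]$. Each $h_G(x)$ is standard normal, $B\to\infty$, and $\mathbb E(1-\lambda(X))^2\to0$. Therefore
$$\mathbb E_G\|f_0(X)-(1+\varepsilon)h_G(X)\|_{L^2}^2\to0.$$
Given $G$, the variable $h_G(X)$ has mean zero and variance $\|G\|_2^2/D$, which tends to one in probability.

We can thus fix $G$ so that (9) holds and both $\operatorname{Var}f_0(X)$ and $\mathbb Ef_0(X)^2$ equal $(1+\varepsilon)^2+o(1)$. Clipping is a contraction, so
$$
\mathbb E\big(f_0(X)-f_0(Z_\delta)\big)^2\le(1+\varepsilon)^2\Gamma_\delta+o(1)
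\quad\text{uniformly over }\mathcal F.\tag{11}
$$

*Step 6: planting a one-feature explanation.* Include each point of $\Omega$ in a set $A$ independently with probability $p^{-1/2}$. Since $\tau_1=o(p)$, every atom of the law of $Z_\delta$ has mass at most
$$2^{-p}\sum_{i\le\tau_1}\binom pi\le2^{-p/2}.$$
By Hoeffding's inequality, the probability over $A$ that $\mathbb P(Z_\delta\in A)>2p^{-1/2}$ is at most $\exp(-2^{p/2+1}/p)$. By (2), $\log|\mathcal F|\le e^{O(\sqrt p)}$. Hence, with probability tending to one, $\mathbb P(Z_\delta\in A)\le2p^{-1/2}$ for all $\delta\in\mathcal F\cup\{0\}$.

The expected fraction of points that cannot reach $A$ by deleting a single one is
$$\mathbb E(1-p^{-1/2})^{|X|}=(1-p^{-1/2}/2)^p\to0.$$
Fix $A$ for which the preceding bounds hold and this fraction is $o(1)$.

Let $f=B$ on $A$ and $f=f_0$ elsewhere, and let $d$ be the extension of $f$. Passing from $f_0$ to $f$ changes the values at $X$ and at $Z_\delta$ by $O(Bp^{-1/4})=o(1)$ in $L^2$. Thus $d\in\mathcal D$ and $\mathbb Ed(X)^2\le2$ for large $p$. Claims 1 and 2 follow from (4), (10) and (11). For claim 3, let $\delta^*$ delete a coordinate that leads into $A$ whenever there is one, and delete nothing otherwise. $\square$

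### A.2. Proofs of Lemma 2.2 and Theorem 4.1

**Proof of Lemma 2.2.** Write
$$
\operatorname{dis}(\delta,\delta')=\mathbb P\big(\|\delta(X)-\delta'(X)\|_1>1/p\big),
\qquad
g_\delta(x)=\big(d(x)-d(x-\delta(x))\big)^2.
$$
We first construct a random model whose loss separates localizers. Let
$$d(z)=B\cos(\langle w,z\rangle+\varphi),$$
where $w$ is uniform on $[-p^3,p^3]^p$ and $\varphi$ is independent and uniform on $[0,2\pi]$. This model is $p^4$-Lipschitz. The characteristic function of $X$ gives
$$
B^{-2}\operatorname{Var}d(X)\ge\frac12-\frac12\prod_j|\cos w_j|-\prod_j\cos^2(w_j/2).
$$
Let $\mathcal E$ be the event that both products are at most $1/10$. It depends only on $w$, has probability tending to one, and implies $d\in\mathcal D$ for large $p$.

Suppose $z=x-\delta(x)$ and $z'=x-\delta'(x)$ satisfy $\|z-z'\|_1>1/p$. For some $j$, the variable $w_j(z_j-z'_j)$ is uniform on an interval of length more than $2p$. For large $p$, the event $\mathcal E\cap\{\cos\langle w,z-z'\rangle\le0\}$ therefore has probability at least $1/4$.

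On this event, the numbers $\alpha=1-e^{\mathrm i\langle w,z-x\rangle}$ and $\alpha'=1-e^{\mathrm i\langle w,z'-x\rangle}$ satisfy $|\alpha-\alpha'|\ge\sqrt2$ and $|\alpha+\alpha'|\ge2-\sqrt2$. With $\vartheta=\varphi+\langle w,x\rangle$,
$$
g_\delta(x)-g_{\delta'}(x)=B^2\operatorname{Re}\big[(\alpha-\alpha')e^{\mathrm i\vartheta}\big]\operatorname{Re}\big[(\alpha+\alpha')e^{\mathrm i\vartheta}\big].
$$
For any fixed phases $a,a'$,
$$\mathbb E_\varphi|\cos(\vartheta+a)\cos(\vartheta+a')|\ge\mathbb E_\varphi\cos^2(\vartheta+a)\cos^2(\vartheta+a')\ge1/8.$$
So $\mathbb E_\varphi|g_\delta(x)-g_{\delta'}(x)|\ge B^2/10$ on the event above. Writing $\mathbb E_d$ for expectation over the random model conditioned on $\mathcal E$, we obtain
$$
\mathbb E_d\,\mathbb E_X|g_\delta-g_{\delta'}|\ge\frac{B^2}{40}\operatorname{dis}(\delta,\delta').\tag{12}
$$

Put $\gamma=200(\bar\kappa_n(\mathcal H)+1/p)/B^2$. Suppose a finite set $\mathcal F\subset\mathcal H$ has more than $e^{p^2n}$ members, and that $\operatorname{dis}>\gamma$ for all its distinct pairs.

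Partition $[-1,1]^{pn}$ into $(2p^7)^{pn}\le e^{p^2n}$ cubes of side $p^{-7}$. For every sample, two distinct members of $\mathcal F$ have their vectors $(\delta(X_i))_{i\le n}$ in the same cube. For this pair and every $d\in\mathcal D$,
$$\mathbb E_n|g_\delta-g_{\delta'}|\le4B\cdot p^4\cdot p^{-6}\le1/p.$$
Together with (12), this shows that for every sample,
$$
\frac{B^2\gamma}{40}-\frac1p\le\mathbb E_d\max_{\delta,\delta'\in\mathcal F}(\mathbb E_X-\mathbb E_n)|g_\delta-g_{\delta'}|.
$$
Take the expectation over the sample. By (F2), the right side becomes at most $4\,\mathbb E_d\mathfrak R(\{g_\delta:\delta\in\mathcal F\})$. The conditional mean of the loss given $X$ is $g_\delta(X)+\sigma^2$, so Jensen's inequality gives $\mathfrak R(\{g_\delta\})\le\kappa_n(\mathcal H,d)$. Hence
$$B^2\gamma/40\le4\bar\kappa_n(\mathcal H)+1/p,$$
which contradicts the choice of $\gamma$.

Every $\gamma$-separated set therefore has at most $e^{p^2n}$ members, and a maximal one is the required cover. $\square$

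**Proof of Theorem 4.1.** Take $\mathcal F$ and $\gamma$ from Lemma 2.2 and its proof. By (2), $p^2n=\exp\{(s+o(1))\Lambda\}$, so Proposition A.1 applies. Its model $d$ is bounded by $B$ and is $2B$-Lipschitz. If $\delta'\in\mathcal F$ approximates $\delta\in\mathcal H$, then
$$
|\Delta(d,\delta)-\Delta(d,\delta')|\le4B^2\gamma+8B^2/p=800\,\bar\kappa_n(\mathcal H)+o(1).
$$
This proves the first assertion.

Since $\mathbb Ed(X)^2\le2$, we have $|d(X)|\le B/2$ with probability tending to one. Claim 3 of the proposition then gives $\Delta(d,\delta^*)\ge(1-o(1))B^2/4\to\infty$, so $R^2(d,\delta^*)\to1$. $\square$

### A.3. Proofs of Lemma 3.1 and Theorem 4.2

**Proof of Lemma 3.1.** Partition $\Omega$ into at most $p$ cells $C_i$, on each of which $f$ varies by at most $2B/p$. Put $r=2\sqrt{p\log p}$.

Consider a cell with $\nu(C_i)\ge p^{-2}$. If $\nu(E\mid C_i)>1/p$, then $\nu(E)>p^{-3}$, and (F3) gives $\nu(E^r)\ge1-1/p$. Thus $\nu(E\mid C_i)\le\nu(E^r)+1/p$ for every $E$. By (F4), the measures $\nu$ and $\nu(\cdot\mid C_i)$ have a coupling whose distance exceeds $r$ with probability at most $1/p$. For the remaining cells of positive mass, whose total mass is at most $1/p$, use any coupling.

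Draw an index $I$ with $\mathbb P(I=i)=\nu(C_i)$, and then draw $(U,V)$ from the $I$th coupling. Both marginals are $\nu$, the distance bound holds, and $U$ is independent of $I$.

The variable $f(V)$ is within $2B/p$ of a function of $I$, and the conditional mean of that function given $U$ is constant. Since conditional expectation is a contraction in $L^2$, the variance bound follows. $\square$

**Proof of Theorem 4.2.** If $s=0$, take $\mathcal H=\{0\}$. Otherwise fix $t\in(0,s)$ and $\varepsilon\in(0,1)$, and put $k=\lfloor tp/\tau\rfloor$. We treat the two versions of Section 3.2 together.

*Step 1: the class.* The polynomials of degree at most $k$ on $\Omega$ form a space of dimension
$$D'\le(ep/k)^k=\exp\{(t+o(1))\Lambda\}.$$
Its ball of radius $B$ in $L^2(\nu)$ has an $\varepsilon$-net with at most $(1+2B/\varepsilon)^{D'}$ points. Clip each point to $[-B,B]$, and call the resulting set $\mathcal N$.

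Each $f\in\mathcal N$ defines a randomized localizer with at most $2^p$ possible outputs at each $x$. Realize it by inverse distribution functions, using one uniform variable common to all $x$. As this variable ranges over $[0,1)$, there are fewer than $4^p$ breakpoints in total. The randomized localizer is therefore a mixture of at most $4^p$ deterministic ones.

Let $\mathcal H$ contain all these deterministic localizers, for all $f\in\mathcal N$. This class does not depend on $d$. Its members have $J\le\tau$, and in the mask version they are binary masks. For large $p$,
$$
\log|\mathcal H|\le p\log4+D'\log(1+2B/\varepsilon)\le n/p.
$$
By (F2), $\bar\kappa_n(\mathcal H)\le(2B+\sigma)^2\sqrt{2/p}\to0$.

*Step 2: choice of $f$.* Fix $d\in\mathcal D$. Put $v=\operatorname{Var}d(X)\ge1$ and $g(y)=\mathbb E[d(X)\mid V_1=y]$.

Let $\psi_i$ be the standardized $i$th coordinate under $\nu$. Then $\mathbb E[2X_i-1\mid V_1]=\rho\,\psi_i(V_1)$, where direct calculation gives
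$$
\rho^2=\frac{1-2\tau_0/p}{1+2\tau_0/p}\le e^{-4\tau_0/p}\quad\text{(mask version)},
\qquad
\rho=1-\frac{\tau_0}p\quad\text{(general version)}.
$$
Write $d=\sum_T\widehat d_T\chi_T$ on $\Omega$. Independence across coordinates gives
$$g=\sum_T\widehat d_T\,\rho^{|T|}\prod_{i\in T}\psi_i.$$
The part of $g$ of degree above $k$ thus has norm at most $\rho^{k+1}\sqrt v$, and the remaining part has norm at most $B$. Since $|g|\le B$, clipping a net point does not increase its distance from $g$. Some $f\in\mathcal N$ therefore satisfies $\|g-f\|_{L^2(\nu)}\le\rho^{k+1}\sqrt v+\varepsilon$. For this $f$ and large $p$, Lemma 3.1 yields
$$
\operatorname{Var}\mathbb E[g(V_1)\mid U]\le v(\rho^{k+1}+2\varepsilon)^2.\tag{13}
$$

*Step 3: the budget.* The total number of random deletions or flips is binomial with mean $\tau_0$. It exceeds $(1-\varepsilon/2)\tau$ with probability $e^{-\Omega(\tau)}$. Outside an event of probability at most $2m/p$, the coupling step changes at most
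$$\sum_{j\le m}\|V_j-U\|_1\le2m\sqrt{p\log p}=o(\tau)$$
further coordinates. Hence $\mathbb P(\|X-Z\|_1>\tau)=O(1/p)$. Returning zero on this event changes the mean squared disruption by $O(B^2/p)=o(1)$, uniformly in $d$.

*Step 4: the disruption.* The $V_j$ are conditionally i.i.d. given $U$. Given $V_1$, the input $X$ is independent of all later draws.

In the mask version, $Z$ is a symmetric function of the $V_j$. With $\bar g=m^{-1}\sum_jg(V_j)$, exchangeability gives $\mathbb E[d(X)\mid Z]=\mathbb E[\bar g\mid Z]$. Also $\operatorname{Var}\bar g\le v/m+\operatorname{Var}\mathbb E[g(V_1)\mid U]$. By (13),
$$
\mathbb E(d(X)-d(Z))^2\ge v-\operatorname{Var}\mathbb E[d(X)\mid Z]
\ge v\Big[1-\varepsilon-\big(e^{-2(1-\varepsilon)t}+2\varepsilon\big)^2\Big].
$$

In the general version, $Z$ is uniform and $\mathbb E[d(Z)\mid V_2]=g(V_2)$. Hence $\operatorname{Cov}(d(X),d(Z))=\operatorname{Var}\mathbb E[g(V_1)\mid U]$, and (13) gives
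$$
\mathbb E(d(X)-d(Z))^2\ge2v\Big[1-\big(e^{-(1-\varepsilon)t}+2\varepsilon\big)^2\Big].
$$

For small $\varepsilon$, both brackets are positive, so $v$ may be replaced by $1$. Some deterministic component of the mixture does at least as well as the mixture, and that component lies in $\mathcal H$. All error terms are uniform in $d$. Letting $t\uparrow s$ and $\varepsilon\downarrow0$ sufficiently slowly proves both lower bounds.

Finally, the risk of $\delta$ is $\sigma^2+\Delta(d,\delta)$. By (F2), the expected regret of its empirical maximizer is at most $4\bar\kappa_n(\mathcal H)\to0$. $\square$

### A.4. Proofs of the corollaries

**Proof of Corollary 5.1.** Partition $[-M,M]^q$ into cubes of side at most $1/(pM)$, and choose one parameter from each cube that meets $\Theta$. This gives $\mathcal F\subset\mathcal H$ with
$$\log|\mathcal F|\le q\log(2pM^2+1)\le\exp\{(s+o(1))\Lambda\}.$$
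Every member of $\mathcal H$ is within $1/p$ of a member of $\mathcal F$ in $\ell_1$, uniformly in $x$. For the model of Proposition A.1, the corresponding values of $\Delta$ differ by at most $8B^2/p$. The assertion about $\delta^*$ follows as in Theorem 4.1. $\square$

**Proof of Corollary 5.2.** Take $\tau=p/\log p$, so that Assumption A holds with $q$ in place of $n$ and $s=0$. Apply the preceding proof to the members of $\mathcal H$ with $J\le\tau$, or to $\{0\}$ if there are none. On this subclass $\Delta\to0$ uniformly, while $R^2(d,\delta^*)\to1$. This proves the claim for squared loss.

For classification, use the same $d$ as the log-odds. Since $\mathbb Ed(X)^2\le2$, we have $\mathbb P(|d(X)|\le2)\ge1/2$. The undisrupted cross-entropy therefore lies between a positive constant and $\log2$.

The second derivative of $y\mapsto\log(1+e^y)$ is at most $1/4$, so a localizer increases the risk by at most $\Delta(d,\delta)/8$. Thus $R^2\to0$ uniformly on the subclass.

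Under $\delta^*$, the event $\{Y=0,\ d(X-\delta^*(X))=B\}$ has probability at least $1/(2(1+e^2))-o(1)$, and the loss on this event is at least $B$. The disrupted risk diverges, so $R^2(d,\delta^*)\to1$. $\square$
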